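\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{A Short Proof of the Implicit Bias of Adam on Separable Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

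\begin{document}
\maketitle

\begin{abstract}
Zhang, Zou and Cao proved that full-batch Adam without a stability constant approaches the maximum $\ell_\infty$-margin on linearly separable data, and they bounded the rate of convergence. We give a short, self-contained proof of their theorem. Its main ingredient is a one-step inequality for the size of Adam's update, which holds because exponential moving averages commute. The proof treats the logistic and exponential losses together. It also needs one assumption fewer than the original and gives a sharper, dimension-free bound.
\end{abstract}

\section{Introduction}

Adam \citep{kingma} divides a moving average of gradients, entry by entry, by the square root of a moving average of squared gradients. With small learning rates it resembles sign gradient descent. Two things make this resemblance hard to use in a proof: an entry of the update can be larger than one, and it can be far from the sign of the gradient when that entry of the gradient is small.

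Both difficulties arise in the study of Adam's \emph{implicit bias}, that is, its preference among the many models that fit the training data. On separable data, gradient descent maximizes the $\ell_2$-margin \citep{soudry}, and so does Adam with a positive stability constant \citep{wang}. \citet{zhang} showed that Adam without this constant maximizes the $\ell_\infty$-margin. Their proof uses fourteen lemmas. It handles the first difficulty by a long rearrangement of double sums adapted from \citet{xie}, and the second by separating large gradient entries from small ones. The logistic loss then needs an additional argument.

We prove their theorem from four short lemmas, in the following stronger form.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Run Adam with $\beta_1\le\beta_2$ on separable data $\{(\xb_i,y_i)\}_{i=1}^n$ with maximum $\ell_\infty$-margin $\gamma$, using the logistic or exponential loss. Suppose that the initial gradient has no zero entry, and that the learning rates satisfy $\eta_t\downarrow0$ and $\sum_t\eta_t=\infty$. Then, as $t\to\infty$,
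\[
\bigg|\min_{i\in[n]}\frac{\la\wb_t,y_i\xb_i\ra}{\|\wb_t\|_\infty}-\gamma\bigg|
=O\bigg(\frac{1+\sum_{\tau<t}\eta_\tau^2}{\sum_{\tau<t}\eta_\tau}\bigg).
\]
\end{theorem}

The proof is shorter for three reasons.
\begin{itemize}[leftmargin=*]
\item One inequality controls both a single update and the sum of all updates. We average the second moment once more, with parameter $\beta_1$. An update can exceed one only when this double average grows, and the excess telescopes. This replaces the rearrangement of double sums.
\item The errors of both moments obey one contracting recursion, and an identity turns these errors into a descent inequality. We need no case distinction among coordinates and no Taylor expansion. The technical learning rate condition of \citet[Assumption~4.4]{zhang} is not used.
\item We measure progress by the smoothed margin of \citet{lyu} and \citet{ji}. It grows at the required speed for both losses, even before the data are classified correctly. This removes the two-phase analysis of the logistic loss.
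\end{itemize}

\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, and $\xb[k]$ is the $k$-th entry of $\xb$. Squares, square roots, absolute values, quotients and inequalities of vectors are entry-wise. The cumulative learning rate is $S_t=\sum_{\tau=0}^{t-1}\eta_\tau$.

\section{Additional Related Work}

\textbf{The size of Adam's updates.} \citet[Lemma~4.2]{xie} bounded the average update by one plus logarithmic correction terms when $\beta_1\le\beta_2$. \citet{fansz} give a version with bias correction and a stability constant. The idea of combining Cauchy--Schwarz with $1-x\le-\log x$ comes from Xie and Li. Our contribution to this step is the doubly averaged potential in Lemma~\ref{lem:update}, which reduces the argument to a single iteration.

\textbf{Implicit bias of Adam and steepest descent.} Like \citet{zhang}, we compare a lower bound on the unnormalized margin with an upper bound on the norm, as \citet{gunasekar} did for steepest descent. We also follow Zhang et al.\ in measuring the moment errors relative to the average magnitude of the loss derivative. \citet{fan} extend their result to multiclass data, and \citet{li} remove the dimension from the rates for momentum steepest descent by estimating gradient differences in $\ell_1$, as we do. Both papers keep the technical learning rate condition. \citet{gronich} avoid that condition and treat smooth homogeneous networks, but they work in continuous time and assume that the direction of the iterates converges.

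The closest recent work is \citet{fansz}, on Adam with a positive stability constant and polynomially decaying learning rates. They already bound the relative $\ell_1$ errors of both moments, and the gradient-weighted error of the update, by $O(\eta_t)$. Estimates of this order are what improve $d\eta_t^{3/2}$ to $\eta_t^2$ in our theorem, so we do not claim them as new. Their analysis uses the technical learning rate condition, a Taylor expansion, separate lemmas for single and accumulated updates, and a passage to a low-loss regime. Our comparisons with these later papers refer to the statements and proof outlines in their main texts.

\textbf{Other tools.} Recursions for the error of a momentum estimate are standard; see \citet{cutkosky}. The smoothed margin was used for gradient descent by \citet{lyu} and \citet{ji}, and inequality \eqref{eq:subadd} below comes from the latter work. We reprove everything that we use from these papers.

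\section{Problem Settings}

The data are $(\xb_i,y_i)\in\RR^d\times\{\pm1\}$ for $i\in[n]$. Put $\zb_i=y_i\xb_i$ and $B=\max_i\|\xb_i\|_1$. The objective is
\[
\cR(\wb)=\frac1n\sum_{i=1}^n\ell(\la\wb,\zb_i\ra),
\]
where $\ell$ is either $\ell_{\exp}(z)=e^{-z}$ or $\ell_{\log}(z)=\log(1+e^{-z})$. Fix $\beta_1,\beta_2\in[0,1)$ and $\wb_0\in\RR^d$, and let $\mb_{-1}=\vb_{-1}=\mathbf 0$. With $\gb_t=\nabla\cR(\wb_t)$, Adam is the iteration
\begin{equation}\label{eq:adam}
\begin{gathered}
\mb_t=\beta_1\mb_{t-1}+(1-\beta_1)\gb_t,\qquad
\vb_t=\beta_2\vb_{t-1}+(1-\beta_2)\gb_t^2,\\
\ub_t=\mb_t/\sqrt{\vb_t},\qquad
\wb_{t+1}=\wb_t-\eta_t\ub_t.
\end{gathered}
\end{equation}
This is the algorithm analyzed by \citet{zhang}. We abbreviate $\cR(\wb_t)$ to $\cR_t$.

\section{Main Results}

We use the first three of the four assumptions of \citet{zhang}.

\begin{assumption}\label{as:sep}
Some $\wb\in\RR^d$ satisfies $\la\wb,\zb_i\ra>0$ for every $i\in[n]$.
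\end{assumption}
Equivalently, the maximum $\ell_\infty$-margin $\gamma=\max_{\|\wb\|_\infty\le1}\min_i\la\wb,\zb_i\ra$ is positive.

\begin{assumption}\label{as:init}
There is $\rho>0$ with $\gb_0[k]^2\ge\rho$ for every $k\in[d]$.
\end{assumption}
If $\beta_2>0$, this keeps all entries of $\vb_t$ positive. If $\beta_1=\beta_2=0$, we read $0/0$ as $0$, so that $\ub_t=\operatorname{sign}(\gb_t)$.

\begin{assumption}\label{as:eta}
The sequence $\{\eta_t\}$ is non-increasing, $\eta_t\to0$, and $S_t\to\infty$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\ell\in\{\ell_{\exp},\ell_{\log}\}$ and $\beta_1\le\beta_2$, and let Assumptions~\ref{as:sep}--\ref{as:eta} hold. There are a constant $C=C(\beta_1,\beta_2,\gamma,B)$ and a time $t_0$, determined by the learning rate schedule and by $n,\beta_1,\beta_2,\gamma,B,\rho,\|\wb_0\|_\infty$, such that $\eta_{t_0}\le1$ and the iterates \eqref{eq:adam} satisfy, for all $t\ge t_0$,
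\begin{gather}
\cR(\wb_t)\le\frac{\log2}{n}\,e^{-\frac\gamma2\sum_{\tau=t_0}^{t-1}\eta_\tau},\label{eq:loss}\\
0\le\gamma-\min_{i\in[n]}\frac{\la\wb_t,y_i\xb_i\ra}{\|\wb_t\|_\infty}
\le C\,\frac{\sum_{\tau=0}^{t_0-1}\eta_\tau+\sum_{\tau=t_0}^{t-1}\eta_\tau^2}{\sum_{\tau=0}^{t-1}\eta_\tau}.\label{eq:margin}
\end{gather}
\end{theorem}

This implies Theorem~4.5 of \citet{zhang} in full. For $\ell_{\exp}$, that theorem asserts \eqref{eq:loss}, and \eqref{eq:margin} with $d\eta_\tau^{3/2}$ in place of $\eta_\tau^2$. The latter follows because $\eta_\tau\le1$ for $\tau\ge t_0$. For $\ell_{\log}$, it weakens both bounds further: $\gamma/2$ becomes $\gamma/4$, and the numerator gains the nonnegative term $\sum_{\tau=t_0}^{t-1}\eta_\tau e^{-\gamma(S_\tau-S_{t_0})/4}$. Their hidden constant is allowed to depend on the same parameters as $C$. Their $t_0$ also depends on the schedule, and may depend on $d$ as well. Finally, they assume that
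\[
\sum_{\tau=0}^t\beta^\tau\big(e^{c(S_t-S_{t-\tau})}-1\big)=O(\eta_t)
\qquad\text{for all }\beta\in(0,1),\ c>0.
\]
This is the technical learning rate condition that we omit.

Assumption~\ref{as:eta} gives $\sum_{\tau<t}\eta_\tau^2=o(S_t)$, so the right side of \eqref{eq:margin} tends to zero. Compactness of the unit sphere then gives the following.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, every limit point of $\wb_t/\|\wb_t\|_\infty$ has margin $\gamma$. If the maximizer in the definition of $\gamma$ is unique, then $\wb_t/\|\wb_t\|_\infty$ converges to it.
\end{corollary}

For polynomial schedules we can make both $t_0$ and the rate explicit. The calculation is in Appendix~\ref{app:rates}.

\begin{corollary}\label{cor:rates}
In the setting of Theorem~\ref{thm:main}, let $\eta_t=(t+2)^{-a}$ with $a\in(0,1]$, and let $s=\max\{1,\lceil\log(1/\rho)\rceil\}$. Put $A=S_s+1+\|\wb_0\|_\infty+\log n$ for $\ell_{\exp}$, and $A=S_s+n(1+\|\wb_0\|_\infty)$ for $\ell_{\log}$. One can choose $t_0$ with $S_{t_0}=O(A)$, and for $t\ge t_0$,
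\[
\gamma-\min_{i\in[n]}\frac{\la\wb_t,y_i\xb_i\ra}{\|\wb_t\|_\infty}=
\begin{cases}
O(t^{-a}+At^{a-1}),&a<1/2,\\
O\big((A+\log t)/\sqrt t\big),&a=1/2,\\
O(At^{a-1}),&1/2<a<1,\\
O(A/\log t),&a=1.
\end{cases}
\]
The hidden constants depend only on $a,\beta_1,\beta_2,\gamma,B$.
\end{corollary}

The best of these rates is $t^{-1/2}\log t$, compared with $t^{-1/3}\log t$ in \citet{zhang}. Its dependence on $t$ matches the bound of \citet{fan} for sign gradient descent.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We state four lemmas and deduce the theorem from them. They are proved in Appendix~\ref{app:lemmas}, and the hypotheses of Theorem~\ref{thm:main} are in force throughout. We may take $\beta_2>0$. Otherwise $\|\ub_t\|_\infty\le1$ and $\|\wb_t\|_\infty\le S_t+\|\wb_0\|_\infty$, and these bounds replace Steps~1 and~4, with $\alpha=1$ and $K=\|\wb_0\|_\infty$.

Each loss is a convex decreasing bijection from $\RR$ to $(0,\infty)$, and
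\begin{equation}\label{eq:facts}
|\ell'(z)|\le\ell(z)\le e^{-z},\qquad
\log|\ell'|\text{ is $1$-Lipschitz},\qquad
|\ell'|=f\circ\ell\text{ with $f$ subadditive}.
\end{equation}
For $\ell_{\exp}$ this is clear, with $f(r)=r$. For $\ell_{\log}$ we have $|\ell'(z)|=1/(1+e^z)$ and $f(r)=1-e^{-r}$, which is concave, vanishes at $0$, and is at most $r$.

Let $\cG_t=\frac1n\sum_i|\ell'(\la\wb_t,\zb_i\ra)|$, so that $0<\cG_t\le\cR_t$. Since $-\gb_t=\frac1n\sum_i|\ell'(\la\wb_t,\zb_i\ra)|\,\zb_i$, we have
\begin{equation}\label{eq:grad}
\gamma\cG_t\le\|\gb_t\|_1\le B\cG_t.
\end{equation}
The lower bound follows by taking the inner product with a maximizer in the definition of $\gamma$.

\medskip
\noindent\textbf{Step 1. A one-step bound on the update.} Average the second moment once more:
\[
\hb_t=\beta_1\hb_{t-1}+(1-\beta_1)\vb_t,\qquad\hb_{-1}=\mathbf 0.
\]
All entries of $\hb_t$ are positive for $t\ge0$.

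\begin{lemma}\label{lem:update}
Let $\kappa=\frac{\beta_2}{1-\beta_2}-\frac{\beta_1}{1-\beta_1}\ge0$. For all $t\ge0$,
\[
\ub_t^2\le1+\kappa\Big(1-\frac{\hb_{t-1}}{\hb_t}\Big).
\]
In particular, $\|\ub_t\|_\infty\le\alpha:=\sqrt{1+\kappa}$.
\end{lemma}

\noindent\textbf{Step 2. Descent of the loss.} Since the updates are bounded, the gradient changes slowly relative to $\cG_t$, and the moments follow it. The number $\xi_t$ below measures their relative error.

\begin{lemma}\label{lem:descent}
There are numbers $\xi_t\ge0$, a constant $C_1=C_1(\beta_1,\beta_2,\gamma,B)$, and a time $t_1$ determined by the schedule and $\beta_1,\beta_2,\gamma,B$, with the following properties. For all $t\ge s\ge t_1$ we have $\eta_t\le1$, $\xi_t\le\gamma/2$, and
\[
\cR_t-\cR_{t+1}\ge\eta_t(\gamma-\xi_t)\cG_t,\qquad
\sum_{\tau=s}^{t-1}\eta_\tau\xi_\tau\le C_1\Big(1+\sum_{\tau=s}^{t-1}\eta_\tau^2\Big).
\]
\end{lemma}

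Thus the loss decreases from time $t_1$ on. Up to that time, $\|\wb_t\|_\infty\le\|\wb_0\|_\infty+\alpha S_{t_1}$. Hence
\begin{equation}\label{eq:Rbar}
\cR_t\le\bar\cR:=\ell\big(-B\|\wb_0\|_\infty-\alpha BS_{t_1}\big)\qquad\text{for all }t\ge0.
\end{equation}

\noindent\textbf{Step 3. Growth of the smoothed margin.} Define $\psi_t=\ell^{-1}(n\cR_t)$. This change of variable removes the factor $\cG_t$ from the descent inequality.

\begin{lemma}\label{lem:psi}
For all $t\ge t_1$, we have $\psi_t\le\min_i\la\wb_t,\zb_i\ra$ and $\psi_{t+1}-\psi_t\ge\eta_t(\gamma-\xi_t)$.
\end{lemma}

\noindent\textbf{Step 4. Growth of the norm.} By \eqref{eq:Rbar}, the gradients are bounded, and therefore so is $\hb_t$. The total excess allowed by Lemma~\ref{lem:update} is then bounded too.

\begin{lemma}\label{lem:norm}
For all $t\ge0$, we have $\|\wb_t\|_\infty\le S_t+K$, where
\[
K=\|\wb_0\|_\infty+\alpha\eta_0+\frac{\kappa\eta_1}{2}\log\frac{B^2\bar\cR^2}{(1-\beta_1)(1-\beta_2)\rho}\ge0.
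\]
\end{lemma}

\noindent\textbf{Step 5. Combining the bounds.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t_0\ge t_1$ be the first time at which
\begin{equation}\label{eq:t0}
S_{t_0}\ge K+1\qquad\text{and}\qquad\ell^{-1}(n\bar\cR)+\frac\gamma2(S_{t_0}-S_{t_1})\ge1.
\end{equation}
It exists because $S_t\to\infty$, and it depends only on the stated quantities. Fix $t\ge t_0$. Since $\psi_{t_1}\ge\ell^{-1}(n\bar\cR)$ and $\xi_\tau\le\gamma/2$ for $\tau\ge t_1$, summing Lemma~\ref{lem:psi} from $t_1$ gives
\[
\psi_t\ge1+\frac\gamma2(S_t-S_{t_0}).
\]
This proves \eqref{eq:loss}, because $n\cR_t=\ell(\psi_t)\le e^{-\psi_t}$ and $e^{-1}<\log2$.

Put $Q=\sum_{\tau=t_0}^{t-1}\eta_\tau^2$. Summing Lemma~\ref{lem:psi} from $t_0$ and using Lemma~\ref{lem:descent} gives
\[
\psi_t\ge\gamma(S_t-S_{t_0})-C_1(1+Q).
\]
Also $\min_i\la\wb_t,\zb_i\ra\ge\psi_t>0$, so $\wb_t\ne\mathbf 0$. By the definition of $\gamma$ and Lemma~\ref{lem:norm},
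\[
0\le\gamma-\frac{\min_i\la\wb_t,\zb_i\ra}{\|\wb_t\|_\infty}
\le\gamma-\frac{\psi_t}{S_t+K}
\le\frac{\gamma K+\gamma S_{t_0}+C_1(1+Q)}{S_t+K}
\le(2\gamma+C_1)\frac{S_{t_0}+Q}{S_t}.
\]
This is \eqref{eq:margin}.
\end{proof}

\section{Conclusion and Future Work}

The $\ell_\infty$-margin theorem for Adam follows from one-step inequalities for the update, the moment errors and the smoothed margin. Lemma~\ref{lem:update} uses no property of the loss, so it also applies to stochastic gradients and to nonlinear models, where it may shorten other analyses. We have not determined whether the rates in Corollary~\ref{cor:rates} are tight.

\appendix

\section{Proofs for Section~\ref{sec:proof}}\label{app:lemmas}

Non-bold letters such as $g_t,m_t,v_t,u_t,h_t$ denote one fixed coordinate of the corresponding vectors.

\subsection{Proof of Lemma~\ref{lem:update}}

\begin{proof}
Let $p_t=(1-\beta_1)\sum_{j=0}^t\beta_1^jg_{t-j}^2$. The weights here are those of $m_t$ and sum to at most one, so $m_t^2\le p_t$ by Cauchy--Schwarz. The expression
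\[
h_t=(1-\beta_1)(1-\beta_2)\sum_{i,j\ge0,\ i+j\le t}\beta_1^i\beta_2^j\,g_{t-i-j}^2
\]
is symmetric in $\beta_1$ and $\beta_2$. Hence, besides its defining recursion, $h_t$ satisfies $h_t=\beta_2h_{t-1}+(1-\beta_2)p_t$. With $\delta=h_t-h_{t-1}$, the two recursions read
\[
v_t=h_t+\frac{\beta_1}{1-\beta_1}\,\delta,\qquad p_t=h_t+\frac{\beta_2}{1-\beta_2}\,\delta.
\]
Subtracting gives $p_t=v_t+\kappa\delta$. The first equation also gives $\delta(v_t-h_t)\ge0$, that is, $\delta/v_t\le\delta/h_t$. Therefore $u_t^2\le p_t/v_t=1+\kappa\delta/v_t\le1+\kappa\delta/h_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Define
\[
D_t=\|\mb_t-\gb_t\|_1+\big\|\sqrt{\vb_t}-|\gb_t|\big\|_1,\qquad
E_t=D_t+2\|\gb_{t+1}-\gb_t\|_1,\qquad
\xi_t=\alpha E_t/\cG_t.
\]
In each coordinate, $m_t=u_t\sqrt{v_t}$ gives the identity
\[
|g_t|-g_tu_t=\operatorname{sign}(g_t)\big[(g_t-m_t)+u_t(\sqrt{v_t}-|g_t|)\big].
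\]
Since $|u_t|\le\alpha$ and $\alpha\ge1$, it follows that $\la\gb_t,\ub_t\ra\ge\|\gb_t\|_1-\alpha D_t$. Convexity of $\cR$ and \eqref{eq:grad} now give the descent inequality:
\[
\cR_t-\cR_{t+1}\ge\eta_t\la\gb_{t+1},\ub_t\ra\ge\eta_t(\|\gb_t\|_1-\alpha E_t)\ge\eta_t(\gamma-\xi_t)\cG_t.
\]

It remains to bound $\xi_t$. Both moments contract toward the newest gradient:
\[
|m_{t+1}-g_{t+1}|=\beta_1|m_t-g_{t+1}|,\qquad
\big|\sqrt{v_{t+1}}-|g_{t+1}|\big|\le\sqrt{\beta_2}\,\big|\sqrt{v_t}-|g_{t+1}|\big|.
\]
For the second, the map $x\mapsto(\beta_2x^2+(1-\beta_2)g_{t+1}^2)^{1/2}$ is $\sqrt{\beta_2}$-Lipschitz, fixes $|g_{t+1}|$, and sends $\sqrt{v_t}$ to $\sqrt{v_{t+1}}$. As $\beta_1\le\sqrt{\beta_2}$, the triangle inequality gives $D_{t+1}\le\sqrt{\beta_2}\,E_t$. Initially, $D_0\le2\|\gb_0\|_1\le2B\cG_0$.

Put $\lambda_t=e^{\alpha B\eta_t}$. Step $t$ changes each $\la\wb_t,\zb_i\ra$ by at most $\alpha B\eta_t$. By \eqref{eq:facts}, it multiplies each $|\ell'(\la\wb_t,\zb_i\ra)|$ by a factor in $[1/\lambda_t,\lambda_t]$. Hence $\cG_t\le\lambda_t\cG_{t+1}$ and $\|\gb_{t+1}-\gb_t\|_1\le B(\lambda_t-1)\cG_t$. Together with the bounds on $D_0$ and $D_{t+1}$, this yields
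\begin{equation}\label{eq:rec}
\xi_0\le2\alpha B\lambda_0,\qquad
\xi_{t+1}\le\sqrt{\beta_2}\,\lambda_t\xi_t+2\alpha B(\lambda_{t+1}-1).
\end{equation}
Let $q=(1+\sqrt{\beta_2})/2<1$ and $c=4\alpha^2B^2$. Since $\eta_t\downarrow0$, for all large $t$ we get
\begin{equation}\label{eq:contract}
\xi_{t+1}\le q\xi_t+c\eta_t,
\end{equation}
and hence $\xi_t\to0$. The same reasoning applies to the sequence defined by equality in \eqref{eq:rec}, which dominates $\xi_t$ and depends only on $\beta_1,\beta_2,B$ and the schedule. So there is a time $t_1$, with the stated dependence, from which on \eqref{eq:contract}, $\eta_t\le1$ and $\xi_t\le\gamma/2$ all hold.

Finally, for $t\ge s\ge t_1$ let $X=\sum_{\tau=s}^{t-1}\eta_\tau\xi_\tau$. By \eqref{eq:contract} and $\eta_{\tau+1}\le\eta_\tau$,
\[
X\le\eta_s\xi_s+\sum_{\tau=s}^{t-1}\eta_{\tau+1}\xi_{\tau+1}\le\frac\gamma2+qX+c\sum_{\tau=s}^{t-1}\eta_\tau^2.
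\]
Thus we can take $C_1=\max\{\gamma/2,c\}/(1-q)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:psi}}

\begin{proof}
By definition, $\ell(\psi_t)=\sum_i\ell(\la\wb_t,\zb_i\ra)$. This is at least each summand and $\ell$ is decreasing, which proves the first claim. Applying the subadditive function $f$ from \eqref{eq:facts} to the same equation gives
\begin{equation}\label{eq:subadd}
|\ell'(\psi_t)|\le n\cG_t.
\end{equation}
By convexity of $\ell$, Lemma~\ref{lem:descent}, and $\gamma-\xi_t>0$,
\[
|\ell'(\psi_t)|\,(\psi_{t+1}-\psi_t)\ge\ell(\psi_t)-\ell(\psi_{t+1})\ge\eta_t(\gamma-\xi_t)\,n\cG_t\ge\eta_t(\gamma-\xi_t)\,|\ell'(\psi_t)|.
\]
Dividing by $|\ell'(\psi_t)|>0$ proves the second claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:norm}}

\begin{proof}
By \eqref{eq:grad} and \eqref{eq:Rbar}, $|g_t|\le B\bar\cR$ for all $t$, so $h_t\le B^2\bar\cR^2$. Thus $L_\tau=\log(B^2\bar\cR^2/h_{\tau-1})$ is nonnegative for $\tau\ge1$. For such $\tau$, Lemma~\ref{lem:update} and $1-x\le-\log x$ give
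\begin{equation}\label{eq:telescope}
\eta_\tau|u_\tau|\le\eta_\tau\frac{1+u_\tau^2}{2}
\le\eta_\tau+\frac\kappa2\eta_\tau(L_\tau-L_{\tau+1})
\le\eta_\tau+\frac\kappa2(\eta_\tau L_\tau-\eta_{\tau+1}L_{\tau+1}).
\end{equation}
Summing over $1\le\tau<t$ and using $|u_0|\le\alpha$, we obtain $|w_t|\le|w_0|+\alpha\eta_0+S_t+\frac\kappa2\eta_1L_1$. The lemma follows from $h_0=(1-\beta_1)(1-\beta_2)g_0^2$ and $g_0^2\ge\rho$.
\end{proof}

\section{Calculation Details for Corollary~\ref{cor:rates}}\label{app:rates}

Here $O(\cdot)$ hides dependence on $a,\beta_1,\beta_2,\gamma,B$. Then $t_1=O(1)$, and $\log\bar\cR\le B\|\wb_0\|_\infty+O(1)$ by \eqref{eq:facts} and \eqref{eq:Rbar}.

To obtain the stated dependence on $\rho$, we start the norm estimate after $\log(1/\rho)$ steps, as \citet{zhang} do. Use $|u_\tau|\le\alpha$ for $\tau<s$ and \eqref{eq:telescope} for $\tau\ge s$. Since $h_{s-1}\ge(1-\beta_1)(1-\beta_2)\beta_2^{s-1}\rho$, we have $L_s=O(\|\wb_0\|_\infty+s)$ in every coordinate. As $\eta_s\le1$ and $s\eta_s\le S_s$, Lemma~\ref{lem:norm} therefore holds with $K$ replaced by a quantity of order $\|\wb_0\|_\infty+S_s$. When $\beta_2=0$, we already have $K=\|\wb_0\|_\infty$.

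For $\ell_{\exp}$, we have $-\ell^{-1}(n\bar\cR)=\log(n\bar\cR)$. For $\ell_{\log}$, the bounds $-z\le\ell(z)\le1+|z|$ give $-\ell^{-1}(n\bar\cR)\le n\bar\cR=O(n(1+\|\wb_0\|_\infty))$. The increments of $S_t$ are at most one, so in both cases \eqref{eq:t0} gives $S_{t_0}=O(A)$.

Finally, $S_t=\Theta(t^{1-a})$ for $a<1$ and $S_t=\Theta(\log t)$ for $a=1$. The sum $\sum_{\tau<t}\eta_\tau^2$ is $O(t^{1-2a})$, $O(\log t)$ or $O(1)$ according as $a<1/2$, $a=1/2$ or $a>1/2$. Substituting these into \eqref{eq:margin} gives the four rates.

\begin{thebibliography}{99}

\bibitem[Cutkosky and Mehta(2020)]{cutkosky}
A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. In \emph{ICML}, 2020.

\bibitem[Fan et~al.(2025)]{fan}
C.~Fan, M.~Schmidt and C.~Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. In \emph{NeurIPS}, 2025. arXiv:2502.04664.

\bibitem[Fan and Szepesv\'ari(2026)]{fansz}
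C.~Fan and C.~Szepesv\'ari. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.

\bibitem[Gronich and Vardi(2026)]{gronich}
E.~Gronich and G.~Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. In \emph{ICML}, 2026. arXiv:2602.16340.

\bibitem[Gunasekar et~al.(2018)]{gunasekar}
S.~Gunasekar, J.~Lee, D.~Soudry and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.

\bibitem[Ji and Telgarsky(2021)]{ji}
Z.~Ji and M.~Telgarsky. Characterizing the implicit bias via a primal-dual analysis. In \emph{ALT}, 2021. arXiv:1906.04540.

\bibitem[Kingma and Ba(2015)]{kingma}
D.~P. Kingma and J.~Ba. Adam: A method for stochastic optimization. In \emph{ICLR}, 2015.

\bibitem[Li et~al.(2026)]{li}
J.~Li, X.~Tang and D.~Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557, 2026.

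\bibitem[Lyu and Li(2020)]{lyu}
K.~Lyu and J.~Li. Gradient descent maximizes the margin of homogeneous neural networks. In \emph{ICLR}, 2020. arXiv:1906.05890.

\bibitem[Soudry et~al.(2018)]{soudry}
D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{Journal of Machine Learning Research}, 19(70):1--57, 2018.

\bibitem[Wang et~al.(2022)]{wang}
B.~Wang, Q.~Meng, H.~Zhang, R.~Sun, W.~Chen, Z.-M. Ma and T.-Y. Liu. Does momentum change the implicit regularization on separable data? In \emph{NeurIPS}, 2022. arXiv:2110.03891.

\bibitem[Xie and Li(2024)]{xie}
S.~Xie and Z.~Li. Implicit bias of AdamW: $\ell_\infty$ norm constrained optimization. In \emph{ICML}, 2024. arXiv:2404.04454.

\bibitem[Zhang et~al.(2024)]{zhang}
C.~Zhang, D.~Zou and Y.~Cao. The implicit bias of Adam on separable data. In \emph{NeurIPS}, 2024. arXiv:2406.10650.

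\end{thebibliography}

\end{document}
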